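# Bounding the Variance of Cross-Validation with Kernel Stability: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-validation (CV) is the usual way to compare kernels. The main theorem of Liu and Liao bounds its variance, for kernel ridge regression, by $C_1\beta^2$, where $\beta$ is the kernel stability. We show that this theorem is false as stated, so no proof at full strength exists. We then prove the published inequality, with the published constant, whenever the regularization parameter $\lambda$ is at most $\kappa=\sup_x K(x,x)$. This range is optimal up to a factor of 5: for every kernel, sample size and number of folds, the inequality can fail once $\lambda\ge5\kappa$. A corrected bound holds for all $\lambda$. The proof is short and self-contained, and uses one column of the kernel matrix, the normal equation and bounded differences. We also refute and repair the companion theorems for LSSVM and SVM.

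## 1 Introduction

Kernel ridge regression (KRR), the least squares support vector machine (LSSVM) and the support vector machine (SVM) all require a choice of kernel. The choice is usually made by $k$-fold CV, and it is unreliable when the CV estimate fluctuates strongly.

Liu and Liao [11] proposed to control these fluctuations by the kernel stability $\beta$, a bound on how much the kernel matrix can change when one example is deleted. Their main result, Theorem 1 of [11], asserts that the variance of CV for KRR is at most $C_1\beta^2$. Their Theorems 2 and 3 are analogues for LSSVM and SVM.

None of the three statements holds without a further hypothesis. The zero kernel already shows the difficulty. It has $\beta=0$, yet the CV estimate for KRR is $\frac1n\sum_i y_i^2$, which need not be constant. We show that every nonzero bounded kernel also gives counterexamples.

Our results therefore necessarily fall short of the printed statements. We keep their definitions and constants, and add an explicit condition on $\lambda$. For LSSVM, the condition covers every kernel and every $\lambda$ used in the experiments of [11].

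The simplification comes from one observation. Kernel stability is a worst case over all inputs, including repeated ones, so $\beta\ge\kappa\sqrt m$ for training sets of size $m$. The claimed bounds for KRR and LSSVM are thus at least of order $1/m$. A direct $O(1/n)$ variance estimate is enough to prove them, and no analysis of perturbed kernel matrices is needed.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the corrected bounds and the counterexamples. Section 5 discusses what they mean for kernel selection, and Section 6 concludes. The theorems are proved in the appendices.

## 2 Related Work

Kale et al. [9] and Kumar et al. [10] compared the variance of CV with that of one hold-out estimate under stability assumptions. Nachum et al. [12] report an error in the main theorem of [9], and Bayle et al. [3] obtained central limit theorems for CV. The argument of Liu and Liao combines three results on loss stability from [10] with the kernel perturbation bounds of Cortes et al. [7]. It breaks at equation (6) of [11], which identifies the hold-out variance with the loss stability. For an algorithm that ignores its training data, the latter is zero and the former is generally positive. We use none of these results, and we know of no earlier correction or alternative proof of the bounds in [11].

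Our tools are standard. Bousquet and Elisseeff [5] proved the uniform stability of regularized kernel methods and combined it with bounded differences. Cortes et al. [6] also give a stability bound for KRR. The variance form of the bounded differences inequality is a known consequence of the Efron–Stein inequality [8]; see [4, Chapter 3]. Abou-Moustafa and Szepesvári [1] applied inequalities of Efron–Stein type to $k$-fold CV. The closest argument is that of Aghbalou et al. [2, Theorem 3.1], who apply McDiarmid's inequality to $k$-fold CV, assuming uniform stability. Our Lemma 2 is a second-moment version of that argument, and we claim no novelty for it or for the stability of KRR. Our contribution is the reduction through Lemma 1, the recovery of the published constants, and the counterexamples.

## 3 Preliminaries and Notations

The sample $S=(z_1,\dots,z_n)$, with $z_i=(x_i,y_i)$, is i.i.d. from a distribution $P$ on $\mathcal X\times\mathcal Y$. For KRR, $\mathcal Y=[-M,M]$ with $M>0$. For the classifiers LSSVM and SVM, $\mathcal Y=\{-1,1\}$.

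Let $K$ be a nonzero bounded positive semidefinite kernel with reproducing kernel Hilbert space $\mathcal H_K$. For $\lambda>0$, put
$$\kappa=\sup_x K(x,x),\qquad r=\kappa/\lambda .$$
In [11], $\kappa$ may be any upper bound on $K(x,x)$. The bounds claimed there increase with $\kappa$, so the supremum gives their strongest form. The reproducing property gives
$$\|g\|_\infty^2\le\kappa\|g\|_K^2=r\,\lambda\|g\|_K^2\qquad(g\in\mathcal H_K).\tag{1}$$

A training set $T$ of size $m$ produces the hypothesis $h_T=f_T+b_T$, where $(f_T,b_T)$ minimizes
$$\frac1m\sum_{(x,y)\in T}\ell(f(x)+b,y)+\lambda\|f\|_K^2 .$$
KRR uses $\ell(t,y)=(y-t)^2$ and fixes $b=0$. LSSVM uses the same loss with $b\in\mathbb R$. SVM uses $\ell(t,y)=\max(0,1-yt)$ with $b\in\mathbb R$. If all labels in $T$ agree, the optimal SVM offsets form a half-line, and we take $b_T$ to be the common label.

The sample is split into $k\ge2$ folds of equal size. Let $T_i$ consist of the examples outside the fold of $z_i$. Its size is $m=(k-1)n/k$, so $n/2\le m<n$. (This size is misprinted as $(k-1)k/n$ in [11]. The two formulas agree when $k=n$, a case our counterexamples include.) The CV estimate, denoted $\ell_{f_{k\mathrm{cv}}}(S)$ in [11], is
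$$L=\frac1n\sum_{i=1}^n\ell(h_{T_i}(x_i),y_i).$$
Its distribution is the same for every partition, so we regard the partition as fixed.

## 4 Variance Bounds of Cross-Validation

### 4.1 Kernel Stability

For $x_1,\dots,x_m\in\mathcal X$, let $\boldsymbol K=[K(x_j,x_l)]_{j,l=1}^m$. Let $\boldsymbol K^i$ be this matrix with its $i$th row and column set to zero.

**Definition 1 (Kernel Stability [11]).** *The kernel has kernel stability $\beta$ if $\|\boldsymbol K-\boldsymbol K^i\|_2\le\beta$ for all $x_1,\dots,x_m\in\mathcal X$ and all $i$.*

**Lemma 1.** *Every such $\beta$ satisfies $\beta\ge\kappa\sqrt m$. Conversely, $K$ has kernel stability $\kappa\sqrt{2m}$.*

*Proof.* Take $x_1=\dots=x_m=x$. Column $i$ of $\boldsymbol K-\boldsymbol K^i$ has length $K(x,x)\sqrt m$, which is therefore at most $\beta$. Now take the supremum over $x$. Conversely, $\boldsymbol K-\boldsymbol K^i$ always has fewer than $2m$ nonzero entries, each at most $\kappa$ in absolute value. Its Frobenius norm, and hence its 2-norm, is at most $\kappa\sqrt{2m}$. ∎

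### 4.2 Upper Bounds via Kernel Stability

In this subsection $P$ is arbitrary and $K$ has kernel stability $\beta$. Theorems 1–3 are numbered as in [11], and $C_1,\dots,C_4$ are the constants printed there.

**Kernel Ridge Regression.** Let
$$C_1=8\left(\frac{\kappa^2M^2}{\lambda^3m}+\frac{\kappa M^2}{\lambda^2m}\right)^2 .$$

**Theorem 1.** *For KRR with $\lambda\le\kappa$,*
$$\operatorname{var}(L)\le C_1\beta^2 .$$
*For every $\lambda>0$,*
$$\operatorname{var}(L)\le\frac{32M^4\max\{1,r\}^4}{n}\le\max\left\{C_1\beta^2,\ \frac{32M^4}{n}\right\}.$$

*Proof.* See Appendix A.

For $\lambda\le\kappa$, the middle expression is smaller than the published bound by a factor of at least $(1+r)^2/4$.

**Least Squares Support Vector Machine.** Let
$$C_2=\left(\frac{2(\kappa+1)^2}{\lambda^3m}+\frac{2(\kappa+1)}{\lambda^2m}\right)^2 .$$

**Theorem 2.** *For LSSVM with $\lambda\le\kappa/10$,*
$$\operatorname{var}(L)\le C_2\beta^2 .$$
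*For every $\lambda>0$, $\operatorname{var}(L)\le(2+\sqrt r)^4(5+16r)^2/(4n)$.*

*Proof.* See Appendix B.

The experiments of [11] use LSSVM with $\kappa=1$ and $\lambda\le0.1$, so they all satisfy this condition.

**Support Vector Machine.** Let $C_3=8\lambda^2\kappa^{3/2}$ and $C_4=(4\kappa)^{-1/4}$.

**Theorem 3.** *For SVM with $4\lambda\kappa m^{1/8}\ge1+\sqrt r$,*
$$\operatorname{var}(L)\le C_3\beta^{1/2}\left(1+C_4\beta^{1/4}\right)^2 .$$
*If $\lambda$ is replaced by $1/(2\lambda)$ in $C_3$, the inequality holds for every $m$ whenever $\lambda\le\kappa$.*

*Proof.* See Appendix C.

For fixed $K$ and $\lambda$, the first condition holds for all large $m$. The second statement is motivated by scaling. Multiplying $K$ and $\lambda$ by the same number leaves the SVM unchanged but changes the printed bound. Using the usual cost parameter $1/(2\lambda)$ removes this inconsistency. Both statements follow from the range of the loss alone.

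### 4.3 Counterexamples

The conditions on $\lambda$ cannot be dropped.

**Theorem 4.** *Fix any $K$, $n$ and $k$ as in Section 3, and let $\beta=\kappa\sqrt{2m}$, which is a kernel stability of $K$ by Lemma 1.*

*(a) There is a distribution for which KRR satisfies, for every $\lambda>0$,*
$$\operatorname{var}(L)\ge\frac{M^4}{4n(1+r)^4}.$$
*This exceeds $C_1\beta^2$ whenever $\lambda\ge5\kappa$.*

*(b) There is a distribution for which the LSSVM bound of [11] fails for all sufficiently large $\lambda$, and the SVM bound of [11] fails for all sufficiently small $\lambda$.*

*Proof.* See Appendix D.

The failures persist for every smaller $\beta$, including the least one allowed by Definition 1. For $\lambda\ge\kappa$, part (a) gives $\operatorname{var}(L)\ge M^4/(64n)$. Hence the term $32M^4/n$ in Theorem 1 is optimal up to a constant factor.

*Remark 1.* One instance can be checked by hand. Take $K\equiv1$, $n=k=2$, $M=\beta=1$ and $\lambda=5$, with labels uniform on $\{0,1\}$. KRR predicts one sixth of its single training label. So $L$ equals $0$, $37/72$ and $50/72$ with probabilities $1/4$, $1/2$ and $1/4$. Its variance is $697/10368>0.067$, whereas $C_1\beta^2=8(6/125)^2<0.019$.

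## 5 Kernel Selection Criterion

For a Gaussian kernel, all entries of $\boldsymbol K$ lie in $[0,1]$, and they all equal 1 when the inputs coincide. The 2-norm of a nonnegative matrix is monotone in its entries. The least kernel stability is therefore the same for every bandwidth, and bounds in terms of $\beta$ cannot rank Gaussian kernels.

The criterion implemented in [11] instead penalizes $\max_i\|\boldsymbol K-\boldsymbol K^i\|_2$ computed on the observed sample, which does depend on the bandwidth. Our counterexamples affect neither the closed form given there for this quantity nor the reported experiments. However, neither the printed theorems nor the corrected ones bound the variance in terms of it.

## 6 Conclusion

The variance bounds of Liu and Liao are false in general. Under explicit conditions on $\lambda$ they hold with their original constants, and they have elementary proofs because $\beta\ge\kappa\sqrt m$. For KRR, the published bound holds for $\lambda\le\kappa$ and has counterexamples for $\lambda\ge5\kappa$. We have not determined its exact range of validity between these values, where the corrected bound of Theorem 1 still applies.

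## Appendix A: Proof of Theorem 1

**Lemma 2.** *Suppose that $\ell(h_T(x),y)$ always lies in $[0,B]$, and changes by at most $\Delta$ when one example of $T$ is replaced. Then $\operatorname{var}(L)\le(B+m\Delta)^2/(4n)$.*

*Proof.* Replacing $z_i$ changes its own loss by at most $B$, the $m$ losses outside its fold by at most $\Delta$ each, and no other loss. So $L$ changes by at most $c=(B+m\Delta)/n$. The increments
$$D_i=\mathbb E[L\mid z_1,\dots,z_i]-\mathbb E[L\mid z_1,\dots,z_{i-1}]$$
are orthogonal and sum to $L-\mathbb EL$. Given $z_1,\dots,z_{i-1}$, the increment $D_i$ has mean zero and, by independence, lies in an interval of length $c$. Hence $\operatorname{var}(L)=\sum_i\mathbb ED_i^2\le nc^2/4$. ∎

*Proof (of Theorem 1).* For $z=(x,y)$, write $e_T(z)=y-h_T(x)$, so that the loss is $e_T(z)^2$. Differentiating the objective in the direction $g\in\mathcal H_K$ gives the normal equation
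$$\lambda\langle f_T,g\rangle_K=\frac1m\sum_{z\in T}e_T(z)\,g(x).\tag{2}$$

First take $g=f_T$. Since $(y-t)t\le M^2/4$ for all real $t$, we get $\lambda\|f_T\|_K^2\le M^2/4$. By (1),
$$|e_T(z)|\le R:=M(1+\sqrt r/2)\qquad\text{for all }T\text{ and }z .$$

Next let $T'$ be $T$ with one example $z'$ replaced by $z''$. Take $g=f_{T'}-f_T$, so that $e_{T'}=e_T-g$. Subtracting (2) for $T$ from (2) for $T'$ gives
$$\lambda\|g\|_K^2+\frac1m\sum_{z\in T'}g(x)^2=\frac{e_T(z'')g(x'')-e_T(z')g(x')}{m}\le\frac{2R\|g\|_\infty}{m}.\tag{3}$$
By (1), the left side is at least $\|g\|_\infty^2/r$. Hence $\|g\|_\infty\le2rR/m$, and
$$|e_{T'}^2-e_T^2|\le2R\|g\|_\infty\le4rR^2/m .$$

Lemma 2 with $B=R^2$ and $\Delta=4rR^2/m$ now yields
$$\operatorname{var}(L)\le\frac{R^4(1+4r)^2}{4n}.\tag{4}$$
With $s=\max\{1,r\}$ we have $R\le\frac32M\sqrt s$ and $1+4r\le5s$. Since $(3/2)^4\cdot25/4<32$, it follows that $\operatorname{var}(L)\le32M^4s^4/n$.

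If $r\le1$, this bound is $32M^4/n$. If $r\ge1$, Lemma 1 gives
$$C_1\beta^2\ge C_1\kappa^2m=\frac{8M^4r^4(1+r)^2}{m}\ge\frac{32M^4r^4}{n}.\qquad∎$$

## Appendix B: Proof of Theorem 2

*Proof (of Theorem 2).* With an offset, the normal equation is
$$\lambda\langle f_T,g\rangle_K=\frac1m\sum_{z\in T}e_T(z)\,(g(x)+c)\qquad(g\in\mathcal H_K,\ c\in\mathbb R).$$
The choice $(g,c)=(f_T,b_T)$ gives $\lambda\|f_T\|_K^2\le1/4$, so $\|f_T\|_\infty\le\sqrt r/2$. The choice $(0,1)$ shows that $b_T$ is the average of $y-f_T(x)$ over $T$, so $|b_T|\le1+\sqrt r/2$. Thus $|e_T|\le R:=2+\sqrt r$.

For $T'$ as in Appendix A, choose $g=f_{T'}-f_T$ and $c=b_{T'}-b_T$, and put $d=g+c$. The subtraction that gave (3) now gives
$$Q:=\lambda\|g\|_K^2+\frac1m\sum_{z\in T'}d(x)^2\le\frac{2R\|d\|_\infty}{m}.$$
Let $x_0$ minimize $|d|$ among the inputs of $T'$, so that $d(x_0)^2+\lambda\|g\|_K^2\le Q$. By (1) and the Cauchy–Schwarz inequality,
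$$\|d\|_\infty\le|d(x_0)|+2\|g\|_\infty\le|d(x_0)|+2\sqrt r\,\sqrt\lambda\,\|g\|_K\le\sqrt{(1+4r)Q}.$$
Hence $\|d\|_\infty\le2(1+4r)R/m$, and the loss changes by at most $\Delta=4(1+4r)R^2/m$. Lemma 2 with $B=R^2$ gives
$$\operatorname{var}(L)\le\frac{(2+\sqrt r)^4(5+16r)^2}{4n}.$$

For $r\ge10$ we have $(2+\sqrt r)^2\le(1+2/\sqrt{10})^2r\le\frac83r$ and $5+16r\le\frac{33}2r$. Using Lemma 1 in the last step,
$$\operatorname{var}(L)\le\frac{484\,r^4}{n}\le\frac{4r^4(1+r)^2}{m}\le C_2\kappa^2m\le C_2\beta^2 .\qquad∎$$

## Appendix C: Proof of Theorem 3

*Proof (of Theorem 3).* The objective equals 1 at $(f,b)=(0,0)$. So $\lambda\|f_T\|_K^2\le1$, and $\|f_T\|_\infty\le\sqrt r$ by (1).

We also have $|b_T|\le1+\sqrt r$. If $T$ contains only one label, this holds by our convention. Suppose it contains both and $b_T>1+\sqrt r$. A small decrease of $b_T$ then keeps the loss of every positive example at zero and lowers the loss of every negative example, contradicting optimality. The case $b_T<-1-\sqrt r$ is symmetric.

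Consequently $0\le L\le2+2\sqrt r$, and $\operatorname{var}(L)\le(1+\sqrt r)^2$. On the other hand, Lemma 1 gives
$$8\kappa^{3/2}\beta^{1/2}\left(1+C_4\beta^{1/4}\right)^2\ge8\kappa^2m^{1/4}\left(1+1/\sqrt2\right)^2\ge16\kappa^2m^{1/4}.$$
Multiplying by $\lambda^2$ proves the first statement. Multiplying instead by $1/(2\lambda)^2$ gives at least $4r^2$. This is at least $(1+\sqrt r)^2$ when $r\ge1$, which proves the second. ∎

## Appendix D: Proof of Theorem 4

*Proof (of Theorem 4).* In both parts, every input equals a fixed point $x_0$.

(a) Let $y_i=M(1+\varepsilon_i)/2$, where the $\varepsilon_i$ are independent uniform signs. A bar denotes an average. Put $a=K(x_0,x_0)$ and $\theta=a/(a+\lambda)$, so that $1-\theta\ge1/(1+r)$. Equation (2) with $g=K(x_0,\cdot)$ reads $\lambda f_T(x_0)=a(\bar y_T-f_T(x_0))$. Thus $f_T(x_0)=\theta\bar y_T$, and
$$L=\frac{M^2}{4n}\sum_{i=1}^n\left(1-\theta+\varepsilon_i-\theta\bar\varepsilon_{T_i}\right)^2 .$$
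Each example belongs to $T_i$ for exactly $m$ indices $i$, so $\sum_i\bar\varepsilon_{T_i}=\sum_i\varepsilon_i$. The part of $L$ that is odd under $\varepsilon\mapsto-\varepsilon$ is therefore
$$\frac{M^2(1-\theta)^2}{2n}\sum_{i=1}^n\varepsilon_i .$$
By symmetry, the odd and even parts are uncorrelated. Hence
$$\operatorname{var}(L)\ge\frac{M^4(1-\theta)^4}{4n}\ge\frac{M^4}{4n(1+r)^4}.$$
Since $n\le2m$,
$$C_1\beta^2=\frac{16M^4r^4(1+r)^2}{m}\le\frac{32M^4r^4(1+r)^2}{n}.$$
For $r\le1/5$ we conclude that
$$\frac{C_1\beta^2}{\operatorname{var}(L)}\le128\,r^4(1+r)^6\le\frac{128\cdot3}{625}<1 .$$

(b) Let the labels be independent uniform signs. For both algorithms, $(0,b+f(x_0))$ has the same training loss as $(f,b)$ and no penalty, so $f_T=0$. On a training set with only positive labels, $b_T=1$.

If all $n$ labels are positive, then $L=0$. If only $y_1$ is negative, its loss is at least 2, so $L\ge2/n$. Each of these events has probability $2^{-n}$. With $L'$ an independent copy of $L$,
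$$\operatorname{var}(L)=\tfrac12\mathbb E(L-L')^2\ge4^{-n}(2/n)^2\qquad\text{for every }\lambda>0 .$$
But $C_2\to0$ as $\lambda\to\infty$, and $C_3\to0$ as $\lambda\to0$, while $\beta$ and $C_4$ do not depend on $\lambda$. ∎

## References

1. Abou-Moustafa, K., Szepesvári, C.: An a priori exponential tail bound for k-folds cross-validation. arXiv:1706.05801 (2017)
2. Aghbalou, A., Portier, F., Sabourin, A.: On the bias of K-fold cross validation with stable learners. In: AISTATS 2023, PMLR 206 (2023)
3. Bayle, P., Bayle, A., Janson, L., Mackey, L.: Cross-validation confidence intervals for test error. In: NeurIPS 2020 (2020)
4. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities: A Nonasymptotic Theory of Independence. Oxford University Press (2013)
5. Bousquet, O., Elisseeff, A.: Stability and generalization. Journal of Machine Learning Research 2, 499–526 (2002)
6. Cortes, C., Mohri, M., Rostamizadeh, A.: L2 regularization for learning kernels. In: UAI 2009 (2009)
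7. Cortes, C., Mohri, M., Talwalkar, A.: On the impact of kernel approximation on learning accuracy. In: AISTATS 2010, pp. 113–120 (2010)
8. Efron, B., Stein, C.: The jackknife estimate of variance. The Annals of Statistics 9, 586–596 (1981)
9. Kale, S., Kumar, R., Vassilvitskii, S.: Cross-validation and mean-square stability. In: Innovations in Computer Science (2011)
10. Kumar, R., Lokshtanov, D., Vassilvitskii, S., Vattani, A.: Near-optimal bounds for cross-validation via loss stability. In: ICML 2013, pp. 27–35 (2013)
11. Liu, Y., Liao, S.: Preventing over-fitting of cross-validation with kernel stability. In: ECML PKDD 2014, Part II, LNCS 8725, pp. 290–305 (2014)
12. Nachum, I., Urbanke, R., Weinberger, T.: The structure of cross-validation error: Stability, covariance, and minimax limits. arXiv:2511.03554 (2025)
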